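# Estimation of Homothetically Separable Regression Functions: The Sharp Dimension Threshold under Bounded Design Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E(Y\mid X=x,W=w)=h[g(x),w]$, where $g$ is positive and linearly homogeneous and $h$ increases in $g$ with slope bounded away from zero. Suppose that the errors have bounded conditional variance, that all rays in the support share a common range of $g$, and that the covariate density is known only to be bounded above and below. When $g$ and $h$ have Hölder smoothness $p\ge1$, the rate $n^{-p/(2p+d_x-1)}$ is uniformly attainable for $g(x)$ if and only if $d_w\le 2p+d_x-2$. The sufficient conditions of Lewbel and Linton (2003) require $d_w<(2p-4)/3$. Beyond the threshold, the minimax exponent is $(p+1)/\{d_w+3+(d_x-1)/p\}$. The exponent is also determined when $g$ and $h$ have different smoothness, including links that are discontinuous in $g$. Strictly inside the threshold, for integer $p$, a link that is Lipschitz in $g$, and standard continuity and moment conditions, an estimator is asymptotically normal at the optimal rate and equivalent to an oracle that knows $h$.

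*JEL Codes:* C14, C21, D24.

*Keywords:* Homothetic Function; Matching; Minimax Rate; Oracle Efficiency; Separability; Unknown Link.

## 1 Introduction

Consider a random sample of an outcome $Y$, a vector of inputs $X\in\mathbb R^{d_x}$ with $d_x\geq2$, and further covariates $W\in\mathbb R^{d_w}$. Its regression function is homothetically separable if

$$r(x,w)=E(Y\mid X=x,W=w)=h[g(x),w],\tag{1}$$

with $g$ linearly homogeneous and $h$ strictly monotone in its first argument. In a production model, $g$ determines the isoquants and $h$ determines the returns to scale. Homogeneity leaves $g$ with $d_x-1$ free arguments. If $g$ has smoothness $p$ and $h$ were known, the best rate for $g(x)$ would therefore be $n^{-p/(2p+d_x-1)}$, as in Stone (1980).

Lewbel and Linton (2003, Theorem 2) obtain a normal limit at this rate with $h$ unknown. They start from an unrestricted estimator of $r$, whose derivatives must converge sufficiently fast. For a local polynomial first stage, with $h$ and $g$ both $p$ times differentiable, their conditions are $p>d_w+3$ and $p>(3d_w+4)/2$. They leave open whether the optimal rate can be reached for larger $d_w$.

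This paper answers that question for conditional means, when the design density is only bounded above and below. For equal smoothness $p\ge1$, the optimal rate is uniformly attainable exactly when

$$d_w\le 2p+d_x-2.\tag{2}$$

When the inequality is strict, I obtain a normal limit with the oracle bias and variance under the regularity conditions of Section 4. When (2) fails, I determine the slower minimax exponent.

For example, take two inputs and $p=2$. The earlier conditions then cover no value of $d_w$. The results below give a normal limit at rate $n^{-2/5}$ for $d_w\le3$, the same rate for $d_w=4$, and the minimax exponent $6/(2d_w+7)$ for $d_w\ge5$. The link may also be much rougher than $g$. In the purely homothetic case $d_w=0$, the optimal rate holds for bounded links with slope bounded below, even if they have jumps.

Lewbel and Linton (2007), the published version of their paper, adds an oracle efficient estimator. Jacho-Chávez, Lewbel and Linton (2010) treat transformed additive models. Both papers again start from an unrestricted estimate of $r$. The conditions and theorem numbers quoted here are those of the 2003 version. Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009), and Schmidt-Hieber (2020) give rates for composite regression functions. The question here is whether the inner function can be estimated faster than the composite, whose rate is limited by the $d_w+1$ arguments of $h$.

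The closest methods come from work on rough random designs. Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) estimate a variance from close pairs of observations. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) correct such pairs by polynomial interpolation, and I use their correction. My lower bound follows the scheme of Aronow and Lopatto: cardinal polynomials, product representations, and reweighted priors with a common marginal for the design density. Kennedy, Balakrishnan, Robins and Wasserman (2024) and Hou and Li (2026) find related thresholds for conditional treatment effects. The slow exponent below has the same algebraic form as that of Hou and Li.

In those problems, observations are matched on observed covariates. Here they must be matched on $g(X)$, which is the object being estimated, and a rough link cannot be linearized. I handle this by comparing trial indices through tests, in the manner of Birgé (2006), with monotonicity taking the place of differentiation. The lower bound has a corresponding difficulty, because perturbing $g$ moves the argument of $h$. The final efficient step combines the oracle idea of Lewbel and Linton (2007) with the undersmoothed cross-fitting of Newey and Robins (2018).

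Section 2 sets out the model, Section 3 defines the estimators, and Section 4 states the results. Section 5 gives two extensions and the limitations. The appendix contains the proofs.

## 2 Identification

Put $k=d_x-1$ and $D=d_w+1$. Let $T=\log\|X\|$, and let $\Theta=\theta(X)\in[0,1]^k$ be coordinates for the direction of $X$. For positive $g$, homogeneity says that $\log g(X)=T+m(\Theta)+\text{constant}$. Hence (1) becomes

$$Y=H[T+m(\Theta),W]+\varepsilon,\qquad E(\varepsilon\mid X,W)=0,\tag{3}$$

where the constant is fixed by $\int m=0$. With the scale normalization $g(x_0)=1$,

$$g(x)=\frac{\|x\|}{\|x_0\|}\exp\{m(\theta(x))-m(\theta(x_0))\}.\tag{4}$$

Throughout, $x$ and $x_0$ are fixed and have distinct directions in $(0,1)^k$.

Write $\|\cdot\|_{C^p}$ for the Hölder norm. It bounds the derivatives through order $\lceil p\rceil-1$, and the Hölder constants of the highest ones with exponent $p-\lceil p\rceil+1$. Fix $p,s>0$, $0<B<B_1$ and $L$.

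**ASSUMPTION A.**

**A1.** The observations are i.i.d. and satisfy (3), with $E(\varepsilon^2\mid X,W)\le L$. The vector $(T,\Theta,W)$ has a density $f$ on $[-B_1,B_1]\times[0,1]^k\times[0,1]^{d_w}$, and $1/L\le f\le L$.

**A2.** The function $m$ belongs to $\mathcal G=\{m:\|m\|_{C^p}\le L,\ \|m\|_\infty\le B,\ \int m=0\}$.

**A3.** On $[-2B_1,2B_1]\times[0,1]^{d_w}$, $|H|\le L$ and $H(u',w)-H(u,w)\ge(u'-u)/L$ for $u'>u$. If $s\le1$, then $|H(u,w)-H(u,w')|\le L\|w-w'\|^s$. If $s>1$, then $\|H\|_{C^s}\le L$.

Let $\mathcal P$ be the set of such laws. I take $L$ large enough that the uniform density, $H(u,w)=u$ and standard normal errors satisfy these bounds with $L/2$ in place of $L$. For $s\le1$, no continuity of $H$ in $u$ is assumed.

### 2.1 Matching

The inequality $B<B_1$ is an overlap condition. Let $a=(B_1-B)/2$. If $|u|\le a$ and $|\mu|,|\mu'|\le B+a$, then $(u-\mu,\theta,w)$ and $(u-\mu',\theta',w)$ both lie in the support. The difference between the regression values at these points has the sign of

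$$[m(\theta)-\mu]-[m(\theta')-\mu'].$$

This identifies $m$, and hence $g$. The estimators apply the same comparison directly to pairs of observations.

The rates will be expressed through

$$\bar s=\max(s,1),\qquad \nu=1+\frac{d_w}{\min(s,1)},\qquad \alpha=2+\frac kp,$$

$$\gamma=\min\Big\{\frac1\alpha,\ \frac{1+\bar s}{\alpha+\nu}\Big\},\qquad \delta_n=n^{-\gamma}.\tag{5}$$

The exponent $\gamma$ equals $1/\alpha=p/(2p+k)$ exactly when $\nu\le\bar s\alpha$.

## 3 Estimation Details

A *grid of scale $\ell$* partitions a box in $(u,w)$ space into congruent cells. Each cell has side of order $\ell$ in $u$ and of order $\ell^{1/\min(s,1)}$ in each coordinate of $w$, so its volume is of order $\ell^\nu$. Put

$$\mathcal Z=[-a,a]\times[0,1]^{d_w},\qquad \beta=\min\{\delta_n,n^{-\bar s/\nu}\}.$$

### 3.1 A matching statistic

Take two independent samples, called anchors and references, each of Poisson size with mean $n/5$. Let $I\subset[0,1]^k$ be a cube, and let $\mu_0$ on $I$ and $\mu_1$ on $[0,1]^k$ be trial functions bounded by $B+a$. Discard the anchors with $\Theta\notin I$. Place each remaining anchor at $(T+\mu_0(\Theta),W)$ and each reference at $(T+\mu_1(\Theta),W)$.

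*The case $s\le1$.* Put a grid of scale $\ell=\beta$ on $\mathcal Z$. A cell $Q$ is *usable* if it contains exactly one anchor, labelled 0, and one reference, labelled 1. Set $Y_Q=Y_0-Y_1$ and $N=n^2\beta^\nu$. For uniform notation, set $R=1$, $\Lambda_1\equiv1$ and $\lambda_0=0$.

*The case $s>1$.* Put a grid of scale $\ell=n^{-1/D}$ on $\mathcal Z$, and rescale each cell to the unit cube. Fix interior nodes $\zeta_1,\dots,\zeta_R$ at which interpolation by polynomials of degree at most $\lceil s\rceil-1$ is uniquely solvable. Choose $\rho>0$ so that the closed balls of radius $2\rho$ about the nodes are disjoint and interior, and interpolation stays uniquely solvable as the nodes move in these balls. For a small constant $\lambda_0\in(0,\rho]$, let $\lambda=\lambda_0\beta/\ell^s\le\lambda_0$.

A cell is *usable* if it contains exactly one anchor and $R$ references, placed as follows in the rescaled coordinates. The anchor $z_0$ is within $\rho$ of $\zeta_1$, the reference $z_1$ is within $\lambda$ of $z_0$, and the reference $z_j$ is within $\rho$ of $\zeta_j$ for $j\ge2$. With $\Lambda_1,\dots,\Lambda_R$ the Lagrange basis at $z_1,\dots,z_R$, set

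$$Y_Q=Y_0-\sum_{j=1}^R\Lambda_j(z_0)Y_j,\qquad N=n\lambda^D.$$

In both cases,

$$N\asymp n^{1+\bar s}\beta^\nu=\min\{n,\ n^{1+\bar s}\delta_n^\nu\}\ge\delta_n^{-\alpha}.\tag{6}$$

Let $[y]_M$ denote $y$ truncated to $[-M,M]$. For $|\psi|\le1$ and $\eta>0$, define

$$S(\mu_0,\mu_1,I,\psi,\eta)=\frac1{N|I|}\sum_{Q\text{ usable}}\psi(\Theta_0,\Theta_1)\,[Y_Q]_{1/\eta}.\tag{7}$$

### 3.2 The algorithm

Split the data into four equal blocks, and take from each an independent Poisson number of observations with mean $n/5$. Two of these samples serve Step 1 and two serve Step 2. If a block is exhausted, return zero. This has probability at most $Ce^{-cn}$, and otherwise the samples can be coupled with exact Poisson samples.

**Step 1: global fit.** Enumerate the polynomials on $[0,1]^k$ with rational coefficients as $\phi_1=0,\phi_2,\dots$. For positive integers $j,l\le\log n$, put

$$\mathcal G_{jl}=\{\mu\in\mathcal G:\|\mu-\phi_j\|_{C^p}\le L/l\},\qquad \eta_l=C_0\,l^{-k/(2p+k)}\delta_n.$$

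Take a minimal $\eta_l$-net, in the supremum norm, inside each nonempty $\mathcal G_{jl}$. Give its elements the label $\eta(\mu)=\eta_l$, and let $\mathcal M$ be the disjoint union of the nets. For $\mu,\mu'\in\mathcal M$, let $S(\mu,\mu')$ be (7) with $\mu_0=\mu_1=\mu$, $I=[0,1]^k$, $\eta=\eta(\mu)+\eta(\mu')$ and

$$\psi(\theta,\theta')=\operatorname{sign}\{(\mu'-\mu)(\theta)-(\mu'-\mu)(\theta')\}.$$

Let $\widehat m$ minimize over $\mathcal M$ the criterion

$$\max_{\mu'\in\mathcal M}\{S(\mu,\mu')-C_1\eta(\mu')\}+C_1\eta(\mu).\tag{8}$$

The constants $\lambda_0,C_0,C_1$ depend only on $\mathcal P$ and are chosen in the appendix. The single class $\mathcal G_{11}=\mathcal G$ suffices for the rate. The other classes make the error of $\widehat m$ negligible in the limit distribution.

**Step 2: local fit.** For $\vartheta\in\{\theta(x),\theta(x_0)\}$, let $I$ be the cube with centre $\vartheta$ and side $2c_b\delta_n^{1/p}$, where $c_b>0$ is fixed. Divide $I$ into a fixed number of equal subcubes $I'$. Take this number so large that every polynomial of degree at most $\lceil p\rceil-1$ has, on some subcube, constant sign and at least half its maximal absolute value on $I$. This is possible by equivalence of norms on polynomials.

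Consider the polynomials $q$ of that degree with $\sup_I|q|\le B+a$ whose coefficients, after $I$ is rescaled to the unit cube, lie in $\delta_n\mathbb Z$. Let $\widehat q$ minimize among them

$$\max_{I'}|S(q,\widehat m,I',1,\delta_n)|.$$

Define $\widehat g(x)$ by substituting $\widehat q(\vartheta)$ for $m(\vartheta)$ in (4), at each of the two directions.

**Step 3: efficient update.** This step is used when $\nu<\bar s\alpha$ and $p$ is an integer. Choose $\tau\in(0,1)$ with $(1-\tau)\bar s/\nu>1/\alpha$. Split the original sample into four equal folds, discarding at most three observations.

- On fold 1, run Steps 1 and 2 to obtain $\widehat m$ and $\widehat q$.
- On fold 2, regress $Y$ on polynomials of degree at most $\lceil s\rceil-1$ in $(T+\widehat m(\Theta),W)$, separately in each cell of a grid of scale $\ell_*=n^{-(1-\tau)/\nu}$ on the domain of $H$. Call the fit $\check H$. Let $\widehat G(u,w)$ be $\{\check H(u+1/\log n,w)-\check H(u,w)\}\log n$, truncated to $[1/L,L]$.
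- On fold 3, compute the same cellwise regression and call it $\widehat H$.
- On fold 4, put $\widehat Z_i=(T_i+\widehat q(\Theta_i),W_i)$ and $\widehat G_i=\widehat G(\widehat Z_i)$. Compute the local polynomial regression of degree $p-1$, at $\vartheta$, of
$$\widehat q(\Theta_i)+\{Y_i-\widehat H(\widehat Z_i)\}/\widehat G_i$$
on $\Theta_i$, with weights $K((\Theta_i-\vartheta)/b)\,\omega_i\widehat G_i^2$.

Here $K$ is a kernel, $b$ is a bandwidth, and $\omega_i=\omega(T_i,\Theta_i,W_i)$ is a chosen weight. Singular fits are set to zero. Let $\widetilde m(\vartheta)$ be the average of the fitted intercepts over the four cyclic rotations of the folds, and define $\widetilde g(x)$ from $\widetilde m$ by (4).

## 4 Distribution Theory

The first result holds for every dimension and every smoothness.

**THEOREM 1.** *There is a constant $C$ such that, for all large $n$,*

$$\sup_{\mathcal P}E\{\widehat g(x)-g(x)\}^2\le C\delta_n^2.$$

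The limit law needs some further regularity.

**ASSUMPTION B.**

**B1.** The order $p$ is an integer and $m$ is $p$ times continuously differentiable. The link $H$ is Lipschitz in $u$ with constant $L$, which is automatic if $s>1$.

**B2.** The density $f$ and the conditional variance $\sigma^2(t,\theta,w)$ are continuous. For some $\iota>0$, $E(|\varepsilon|^{2+\iota}\mid X,W)$ is bounded.

**B3.** The kernel $K$ is a continuous probability density supported in $[-1,1]^k$. The weight $\omega\ge0$ is continuous and vanishes for $|t|\ge B_1-4a_1$, for some $a_1>0$. It is not identically zero at either $\theta(x)$ or $\theta(x_0)$.

**B4.** The bandwidth satisfies $b\le c_bn^{-1/(2p+k)}$ and $nb^k\to\infty$.

By B1, the derivative $H_u$ exists almost everywhere, although it need not be continuous. Put $G(t,\theta,w)=H_u(t+m(\theta),w)$, with value $G_i$ at observation $i$. The *oracle* $m^o(\vartheta)$ is the full-sample local polynomial regression of degree $p-1$ of $m(\Theta_i)+\varepsilon_i/G_i$ on $\Theta_i$, with weights $K((\Theta_i-\vartheta)/b)\omega_iG_i^2$. This is local weighted least squares with $H$ known, linearized at the truth.

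Let $P(v)$ list the monomials of degree at most $p-1$, and let $e_0$ select the constant. Define

$$M_K=\int PP^\top K,\qquad K^*=e_0^\top M_K^{-1}PK,\qquad \mathfrak b(\theta)=\sum_{|\mathbf j|=p}\frac{\partial^{\mathbf j}m(\theta)}{\mathbf j!}\int v^{\mathbf j}K^*(v)\,dv,$$

$$\mathcal J(\theta)=\int\omega G^2f\,dt\,dw,\qquad V(\theta)=\frac{\|K^*\|_2^2}{\mathcal J(\theta)^2}\int\omega^2\sigma^2G^2f\,dt\,dw.$$

**THEOREM 2.** *Suppose that Assumptions A and B hold and that $\nu<\bar s\alpha$. Then $\widetilde m(\vartheta)-m^o(\vartheta)=o_p((nb^k)^{-1/2})$ at both directions, and*

$$\sqrt{nb^{k}}\Big(\widetilde g(x)-g(x)-b^pg(x)\{\mathfrak b(\theta(x))-\mathfrak b(\theta(x_0))\}\Big)\Longrightarrow N\Big(0,\ g(x)^2\{V(\theta(x))+V(\theta(x_0))\}\Big).$$

Assumption B4 includes the rate-optimal bandwidth $b\asymp n^{-1/(2p+d_x-1)}$ used by Lewbel and Linton. It also includes smaller bandwidths, for which the bias is negligible.

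The next result shows that the exponent in Theorem 1 cannot be improved. Let

$$\mathcal R_n=\inf_{\bar g}\sup_{\mathcal P}\big[E\{\bar g-g(x)\}^2\big]^{1/2},$$

where the infimum is over all estimators, randomized or not.

**THEOREM 3.** *For some $c>0$ and all large $n$, $\mathcal R_n\ge cn^{-p/(2p+k)}$. If $\nu>\bar s\alpha$, then for every $\gamma'>\gamma$,*

$$\liminf_{n\to\infty}\ \inf_{\bar g}\ \sup_{\mathcal P}\ \Pr\{|\bar g-g(x)|>n^{-\gamma'}\}\ge\tfrac12.$$

*Both statements remain true if the errors are standard normal and independent of the covariates, $H$ is Lipschitz in $u$ with constant $L$, and $f,m,H$ have any prescribed finite number of continuous derivatives, with no further uniform bounds.*

Theorems 1 and 3 together give the threshold.

**COROLLARY 1.** *The minimax risk over $\mathcal P$ is $\mathcal R_n=n^{-\gamma+o(1)}$. Moreover, $\mathcal R_n\asymp n^{-p/(2p+d_x-1)}$ if and only if $\nu\le\bar s\alpha$. For $s=p\ge1$, this condition is (2).*

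For $s\le1$ the condition reads $d_w\le s(1+k/p)$. In that range Theorem 1 allows jumps in $u$, whereas the links in Theorem 3 are Lipschitz in $u$. For the minimax exponent, monotonicity is therefore worth as much as one bounded derivative in the index.

## 5 Extensions and Conclusions

### 5.1 The transformed partly additive model

The proofs use homogeneity only to reach (3). The three theorems therefore apply to differences of $m$ in the regression $E(Y\mid T,\Theta,W)=H[T+m(\Theta),W]$, for any scalar $T$ and $k$-vector $\Theta$ satisfying the same assumptions. This is the model of Section 6.1 of Lewbel and Linton (2003).

### 5.2 The link

The rate that Lewbel and Linton (2003, Theorem 3) obtain for the link needs no restriction on $d_w$ in the region of overlap.

**COROLLARY 2.** *Let Assumption A hold with $s=p>1$, and compute $\widehat H$ as in Step 3 but with $\tau=2p/(2p+D)$. For every $d_w$ and every fixed $(u,w)\in\mathcal Z$ with $|u|<a$,*

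$$\widehat H(u,w)-H(u,w)=O_p\big(n^{-p/(2p+\max\{d_x-1,\,d_w+1\})}\big).$$

PROOF. The density of $(T+\widehat m(\Theta),W)$ is at least $1/L$ on $\mathcal Z$. By Lemma 2 and (10) below, the error is $O_p(n^{-p/(2p+D)}+\delta_n)$. If $D\le2p+k$, then $\gamma=p/(2p+k)$. Otherwise $\gamma>p/(2p+D)$, because $(p+1)(2p+D)-p(\alpha+D)=2p^2+D-k>0$. ■

### 5.3 What remains open

The results concern conditional means with continuous covariates. This includes choice probabilities, but not the quantile or density functions that the framework of Lewbel and Linton also allows. The estimators use the constants in Assumption A, and Step 1 searches an exponentially large set, so no claim of computational efficiency is made.

Beyond the threshold, the upper and lower bounds agree only up to a factor $n^{o(1)}$. At the threshold the rate is exact, but I give no limit law. Finally, the necessity of (2) is a statement about uniformity over bounded densities. A uniform smoothness bound on $f$ may permit larger $d_w$.

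## A Appendix

The proofs use four lemmas, which are stated and proved in Section A.4. The positive constants $c,C$ may change from line to line and do not depend on $n$. In Section A.1 they are uniform over $\mathcal P$. Write $e=(1,0,\dots,0)\in\mathbb R^D$.

### A.1 Proof of Theorem 1

GLOBAL FIT. A $C^p$ ball of radius $r$ on $[0,1]^k$ has supremum-norm entropy at most $C(r/\eta)^{k/p}$ at accuracy $\eta\le r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The logarithm of the size of the net in $\mathcal G_{jl}$ is thus at most

$$CC_0^{-k/p}\,l^{-2k/(2p+k)}\delta_n^{-k/p}.$$

By (6), $N\eta_l^2\ge cC_0^2\,l^{-2k/(2p+k)}\delta_n^{-k/p}$. Once $\lambda_0$ is fixed, a large $C_0$ therefore gives

$$\sum_{\mu\in\mathcal M}\exp\{-N\eta(\mu)^2\}\le\exp(-n^c).$$

By Lemma 1(b) and a union bound, with probability at least $1-C\exp(-n^c)$ every $S(\mu,\mu')$ is within $C\{\eta(\mu)+\eta(\mu')\}$ of its mean.

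To bound the means, put

$$d=(m-\mu)(\theta)-(m-\mu)(\theta'),\qquad d'=(\mu'-\mu)(\theta)-(\mu'-\mu)(\theta').$$

Then $d\operatorname{sign}(d')\ge|d|-2|d-d'|$ and $\iint|d-d'|\le2\|m-\mu'\|_1$. Since $\int(m-\mu)=0$, we also have $\|m-\mu\|_1\le\iint|d|\le2\|m-\mu\|_1$.

Apply Lemma 1(a). If $s>1$, choose $\lambda_0$ so small that the remainder $C\lambda_0\|m-\mu\|_1$ is at most half the leading lower bound. For a suitable $C_1$, on the event above and for all pairs,

$$\begin{aligned}S(\mu,\mu')&\le C_1\{\|m-\mu\|_1+\beta+\eta(\mu)+\eta(\mu')\},\\ S(\mu,\mu')&\ge c\|m-\mu\|_1-C_1\{\|m-\mu'\|_1+\beta+\eta(\mu)+\eta(\mu')\}.\end{aligned}\tag{9}$$

For any $\mu_*\in\mathcal M$, put $E_*=C_1\{\|m-\mu_*\|_1+\beta+2\eta(\mu_*)\}$. By the first line of (9), the criterion (8) at $\mu_*$ is at most $E_*$. By the second line with $\mu'=\mu_*$, its value at $\widehat m$ is at least $c\|m-\widehat m\|_1-E_*$. Hence $c\|m-\widehat m\|_1\le2E_*$. With probability at least $1-C\exp(-n^c)$, therefore,

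$$\|\widehat m-m\|_1\le C(\eta_l+\beta)\quad\text{whenever }m\in\mathcal G_{jl}\text{ and }j,l\le\log n.\tag{10}$$

Taking $j=l=1$ gives $\|\widehat m-m\|_1\le C\delta_n$.

LOCAL FIT. Condition on such an $\widehat m$, and write $S(q,I')$ for the statistic in Step 2. Let $\|\cdot\|_I$ be the supremum norm on $I$. Rounding the Taylor polynomial of $m$ gives a candidate $q_*$ with $\|m-q_*\|_I\le C\delta_n$.

By Lemma 1(a), $|ES(q_*,I')|\le C\delta_n$ for every $I'$. For any other candidate $q$, choose a subcube $I'_q$ on which $q-q_*$ has constant sign and absolute value at least $\|q-q_*\|_I/2$. The same lemma gives

$$|ES(q,I'_q)|\ge c_1\|q-q_*\|_I-C\delta_n.$$

Suppose that $\|\widehat q-q_*\|_I>y\delta_n$. Then either $\max_{I'}|S(q_*,I')|>c_1y\delta_n/2$, or some $q$ with $\|q-q_*\|_I>y\delta_n$ has $|S(q,I'_q)|\le c_1y\delta_n/2$.

At most $C(j+1)^C$ candidates satisfy $j\delta_n\le\|q-q_*\|_I<(j+1)\delta_n$. Also $N|I'|\delta_n^2\ge c$, by (6). For $y$ larger than a constant, Lemma 1(b) bounds the probability of the two alternatives by

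$$Ce^{-cy}+\sum_{j\ge\lfloor y\rfloor}C(j+1)^Ce^{-cj}.$$

It follows that, for all $y>0$,

$$\Pr\{\|\widehat q-m\|_I>y\delta_n\}\le Ce^{-cy}+Ce^{-n^c}.\tag{11}$$

Both $\widehat q$ and $m$ are bounded on $I$, so integration gives $E\|\widehat q-m\|_I^2\le C\delta_n^2$. Equation (4) completes the proof. ■

### A.2 Proof of Theorem 2

Put $\varsigma=(nb^k)^{-1/2}$. Here $\delta_n=n^{-1/\alpha}$, so $\delta_n$ and $b^p$ are $O(\varsigma)$, while $\beta$, $\ell_*^{\bar s}$ and $n^{-1/2}$ are $o(\delta_n)$. Fix one direction $\vartheta$ and one rotation of the folds.

PRELIMINARY ESTIMATES. Polynomials with rational coefficients approximate $m$ uniformly together with its derivatives through order $p$. So for each fixed $l$ there is a fixed $j$ with $m\in\mathcal G_{jl}$. As $l$ is arbitrary, (10) and (11) give

$$\|\widehat m-m\|_1=o_p(\delta_n),\qquad \|\widehat q-m\|_I=O_p(\delta_n).\tag{12}$$

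By B4, the cube $I$ contains the kernel window.

Let $\mathcal Z_j=\{u:|u-m(\vartheta)|\le B_1-ja_1\}\times[0,1]^{d_w}$. Given fold 1, the density of $(T+\widehat m(\Theta),W)$ on $\mathcal Z_1$ is at least

$$L^{-1}\operatorname{vol}\{\theta:|\widehat m(\theta)-m(\vartheta)|\le a_1\}.$$

By (12) and continuity of $m$, this exceeds a positive constant with probability tending to one. Lemma 2 then applies to both $\check H$ and $\widehat H$ on the cells meeting $\mathcal Z_2$. In particular,

$$\int_{\mathcal Z_2}(\check H-H)^2+\int_{\mathcal Z_2}(\widehat H-H)^2=O_p(\delta_n+n^{-\tau}).\tag{13}$$

The difference quotients of $H$ converge boundedly and almost everywhere to $H_u\in[1/L,L]$. With (13), this gives $\int_{\mathcal Z_3}(\widehat G-H_u)^2=o_p(1)$.

Write

$$\mathbb A[\xi]=\frac4{nb^k}\sum_{i\in\text{fold }4}K\Big(\frac{\Theta_i-\vartheta}b\Big)\omega_i\xi_i.$$

With probability tending to one, fold 1 is such that $\widehat Z_i\in\mathcal Z_3$ whenever the weight is nonzero. For $\phi\ge0$, a change of variables then bounds the mean of $\mathbb A[\phi(\widehat Z)]$, given folds 1 to 3, by $C\int_{\mathcal Z_3}\phi$.

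Put $d_i=(m-\widehat q)(\Theta_i)$ and $\bar G_i=\int_0^1H_u(\widehat Z_i+yd_ie)\,dy$, so that

$$Y_i=H(\widehat Z_i)+\bar G_id_i+\varepsilon_i.$$

Translation is continuous in $L^2$, and $\|m-\widehat q\|_I=o_p(1)$. Making the same change of variables for each fixed $\theta$ therefore shows that

$$\mathbb A[(\widehat G-G)^2+(\widehat G-\bar G)^2]=o_p(1).\tag{14}$$

EXPANSION. Let $P_i=P((\Theta_i-\vartheta)/b)$. Let $r_i=O(b^p)$ be the remainder at $\Theta_i$ of the Taylor polynomial of $m$ of degree $p-1$ about $\vartheta$. The fitted intercept minus $m(\vartheta)$ equals

$$e_0^\top\mathbb A[\widehat G^2PP^\top]^{-1}\,\mathbb A\Big[\widehat GP\big\{\varepsilon+\widehat Gr+(\bar G-\widehat G)d-(\widehat H-H)(\widehat Z)\big\}\Big].\tag{15}$$

REMAINDER TERMS. The term containing $d$ is $o_p(\delta_n)$, by (12), (14) and the Cauchy–Schwarz inequality.

Given folds 1 to 3, the term containing $\widehat H-H$ has variance at most $C\varsigma^2\int_{\mathcal Z_3}(\widehat H-H)^2=o_p(\varsigma^2)$. Its conditional mean is $\int_{\mathcal Z_3}\varphi\,(\widehat H-H)$, where

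$$\varphi(u,w)=\widehat G(u,w)\int K(v)P(v)\,(\omega f)\big(u-\widehat q(\vartheta+bv),\vartheta+bv,w\big)\,dv.$$

This function is bounded and depends only on folds 1 and 2. By Lemma 2 applied to fold 3, and by (12), the conditional mean is

$$O_p(\ell_*^{\bar s}+\|\widehat m-m\|_1+n^{-1/2})=o_p(\delta_n).$$

Finally, $\mathbb A[(\widehat G-G)P\varepsilon]=o_p(\varsigma)$. Indeed, given the other folds and all covariates, it has mean zero, and its variance is $o_p(\varsigma^2)$ by (14).

LEADING TERMS. The function $\mathcal J$ and the integral in $V$ are continuous in $\theta$, again by continuity of translation in $L^2$. Also $\mathcal J(\vartheta)>0$. Chebyshev's inequality and (14) give

$$\mathbb A[\widehat G^2PP^\top]\to_p\mathcal J(\vartheta)M_K.$$

The same argument, with Taylor's theorem, shows that the term containing $r$ contributes $b^p\mathfrak b(\vartheta)+o_p(b^p)$ to (15). Averaging over the rotations yields

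$$\widetilde m(\vartheta)-m(\vartheta)=b^p\mathfrak b(\vartheta)+\frac1{nb^k\mathcal J(\vartheta)}\sum_{i=1}^nK^*\Big(\frac{\Theta_i-\vartheta}b\Big)\omega_iG_i\varepsilon_i+o_p(\varsigma).$$

The oracle has the same expansion. It satisfies (15) on the full sample, with $\widehat G=G$ and without the last two terms.

By B2 and Lyapunov's theorem, the stochastic term divided by $\varsigma$ converges to $N(0,V(\vartheta))$. The convergence is joint over the two directions. The limits are independent, because the two windows are eventually disjoint. The delta method applied to (4) finishes the proof. ■

### A.3 Proof of Theorem 3

Take a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\psi(0)=1$. For small $\delta$ and a small constant $c_0$, the function

$$\Delta(\theta)=c_0\delta\,\psi\{(\theta-\theta(x))/\delta^{1/p}\}$$

belongs to $\mathcal G$. Its support $I$ has volume $O(\delta^{k/p})$ and excludes $\theta(x_0)$. The values of $g(x)$ under $m=0$ and $m=\Delta$ differ by at least $c\delta$.

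With $H(u,w)=u$, a uniform design and standard normal errors, the Kullback–Leibler divergence between the two samples is at most $Cc_0^2n\delta^\alpha$. Taking $\delta=n^{-1/\alpha}$ proves the first claim by the two-point argument.

Now let $\nu>\bar s\alpha$, and take $\delta=n^{-\gamma''}$ with $\gamma<\gamma''<\gamma'$. It suffices to construct two priors on $(f,H)$, one used with $m=0$ and one with $m=\Delta$, whose sample laws have total variation distance tending to zero. The errors are standard normal. The symbols $\tau,\ell,N,q,P$ are defined anew in this proof.

SCALES. For a small $\tau>0$, put

$$\ell=\begin{cases}n^{-(1+\tau)/D},&s>1,\\ n^{3\tau}\delta,&s\le1,\end{cases}\qquad A=n^{-\tau}\ell^{\bar s},\qquad v=\ell^\nu.$$

Since $\gamma''>\gamma=(1+\bar s)/(\alpha+\nu)>\bar s/\nu$, we can fix $\tau$ so small that

$$nv\le n^{-\tau},\qquad \delta/A\le n^{-2\tau},\qquad A\le n^{-\tau}\ell,\qquad n^2v\,\delta^\alpha(n^\tau\delta/A)^D\le n^{-\tau}.\tag{16}$$

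For the last inequality, note that its left side is $n^{1+\bar s-\gamma''(\alpha+\nu)+O(\tau)}$ in both cases. Fix integers $J>1/\tau$ and $M>\max(1/\tau,s+1)$, with $M$ also larger than the prescribed number of derivatives.

LINKS. Tile $\mathbb R^D$ by half-open boxes with side $\ell$ in the first coordinate and $\ell^{1/\min(s,1)}$ in the others. Keep the $O(1/v)$ tiles that meet the support of $z=(t,w)$. Enlarge each tile threefold about its centre to obtain a *block* $Q$. The blocks fall into $3^D$ colour classes, each consisting of disjoint blocks.

Let $\zeta$ be the affine coordinate that maps $Q$ onto $[0,1)^D$. Put

$$\chi(\zeta)=\prod_{l=1}^D\{\zeta_l(1-\zeta_l)\}_+,\qquad \xi_{Q,\mathbf c}(z)=A\chi(\zeta)^MP_{\mathbf c}(\zeta),$$

where $P_{\mathbf c}$ is the polynomial of degree at most $J$ with coefficient vector $\mathbf c$. Let $\mathcal C$ be the finite set of coefficient vectors with entries in $\{0,\dots,J\}$. The links are

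$$H(u,w)=u+\sum_Q\xi_{Q,\mathbf c_Q}(u,w),\qquad \mathbf c_Q\in\mathcal C.$$

The sum has supremum norm, $u$-derivative and the Hölder constants in A3 all of order at most $n^{-\tau}$. These links are therefore admissible.

For a design point $\mathbf x=(z,\theta)$, the regression function is $t+\sum_Q\xi_{Q,\mathbf c_Q}(z)$ when $m=0$. When $m=\Delta$, it is $t+\sum_Q\mu_{Q,\mathbf c_Q}(\mathbf x)$, where

$$\mu_{Q,\mathbf c}(\mathbf x)=\Delta(\theta)1\{z\in\text{central tile of }Q\}+\xi_{Q,\mathbf c}(z+\Delta(\theta)e).$$

The shift moves $\zeta$ by at most $C\delta/\ell\le Cn^{-3\tau}$. Wherever $\chi(\zeta)<n^{-\tau}$, redefine $\mu_{Q,\mathbf c}(\mathbf x)$ to be $\xi_{Q,\mathbf c}(z)$. Such points lie outside the central tile, so the regression function changes by $O(n^{-\tau M})=O(1/n)$ uniformly. The sample law changes by $o(1)$ in total variation, and I work with this modification from now on.

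Where $\chi(\zeta)\ge n^{-\tau}$, the shift changes $\chi^M$ by a relative amount of at most $Cn^\tau\delta/\ell\le C\delta/A$. It changes $P_{\mathbf c}$ by at most $C\delta/\ell$. Also, $\chi$ is bounded below on the central tile. Hence

$$\mu_{Q,\mathbf c}(\mathbf x)=\xi_{Q,\mathbf c}(z)+A\chi(\zeta)^Md_{\mathbf c}(\mathbf x),\qquad |d_{\mathbf c}(\mathbf x)|\le C(\delta/A)1\{\theta\in I\}.\tag{17}$$

MOMENT MATCHING. Fix a block and design points $\mathbf x_1,\dots,\mathbf x_N$ in it, with $1\le N\le J$. Apply Lemma 3 with $q=\lfloor\log_2(n^{-\tau}A/\delta)\rfloor$. Let $\mathbf v_{\mathbf c}$ be the coefficient vector of the polynomial $\sum_id_{\mathbf c}(\mathbf x_i)\Lambda_i$. It is symmetric in the points. In the norm $\|\cdot\|_\otimes$ of Section A.4, each of its entries is at most $C(\log n)^Jn^{-\tau}=o(1)$. By (17),

$$|\xi_{Q,\mathbf c+\mathbf v_{\mathbf c}}(z_i)-\mu_{Q,\mathbf c}(\mathbf x_i)|\le C\delta\,1\{i\text{ is bad},\ \theta_i\in I\}.\tag{18}$$

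Let $\Gamma_{\mathbf c}$ be the tensor Lagrange basis for the grid $\mathcal C$, and put

$$w_{\mathbf c}=\sum_{\mathbf c'\in\mathcal C}\{\Gamma_{\mathbf c}(\mathbf c'+\mathbf v_{\mathbf c'})-\Gamma_{\mathbf c}(\mathbf c')\}.$$

This is a fixed polynomial in the vectors $\mathbf v_{\mathbf c'}$ with no constant term, so $\|w_{\mathbf c}\|_\otimes=o(1)$ uniformly over blocks. Lagrange interpolation gives $\sum_{\mathbf c}w_{\mathbf c}=0$ and, for every polynomial $\Phi$ of degree at most $J$,

$$\sum_{\mathbf c}(1+w_{\mathbf c})\Phi(\mathbf c)=\sum_{\mathbf c}\Phi(\mathbf c+\mathbf v_{\mathbf c}).\tag{19}$$

PRIORS. Choose $\kappa_0>0$ with $\{(1+\kappa_0)/(1-\kappa_0)\}^{3^D}\le3/2$. Apply Lemma 4 on $Q\times[0,1]^k$ to obtain $\pi$ and $\varrho_{\mathbf c}$, and extend each function $F$ by one outside the block. Define two laws for $(F_Q,\mathbf c_Q)$:

$$\Pi_Q^1(dF,\mathbf c)=\frac{\pi(dF)}{|\mathcal C|},\qquad \Pi_Q^0(dF,\mathbf c)=\frac{\{1+\varrho_{\mathbf c}(F)\}\pi(dF)}{|\mathcal C|}.$$

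Let $f$ be proportional to $\prod_QF_Q$ on the support. It is within a factor $3/2$ of the uniform density. Hypothesis $j\in\{0,1\}$ has $m=j\Delta$ and the prior proportional to

$$\Big(\int\prod_QF_Q\Big)^n\prod_Q\Pi_Q^j(dF_Q,\mathbf c_Q),$$

where the integral is over the support.

The first factor cancels the normalizing constants in $\prod_if(\mathbf x_i)$. The joint law of the parameters and the design therefore factors over blocks. Since $F_Q$ has marginal $\pi$ under both $\Pi_Q^0$ and $\Pi_Q^1$, the design has the same law under the two hypotheses. Given the design, the $\mathbf c_Q$ are independent. They are uniform under hypothesis 1. Under hypothesis 0, by Lemma 4, they have probabilities $(1+w_{\mathbf c})/|\mathcal C|$ in every occupied block with at most $J$ points.

COMPARISON. The design law is a mixture of i.i.d. laws with bounded densities. The probability that some block holds more than $J$ points is thus at most $Cv^{-1}(nv)^{J+1}\le Cn^{1-\tau J}\to0$. Fix a design with no such block.

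Write each $Y_i-T_i$ as a sum of $3^D$ terms, one for each colour. Each term is the contribution of the block of that colour containing $z_i$, if any, plus an independent $N(0,3^{-D})$ error. Revealing these terms can only increase total variation, and it makes the blocks independent. For each block, consider three Gaussian mixtures:

- $P_Q^1$, with means $\mu_{Q,\mathbf c}(\mathbf x_i)$ and $\mathbf c$ uniform;
- $P_Q^*$, with means $\xi_{Q,\mathbf c+\mathbf v_{\mathbf c}}(z_i)$ and $\mathbf c$ uniform;
- $P_Q^0$, with means $\xi_{Q,\mathbf c}(z_i)$ and weights $(1+w_{\mathbf c})/|\mathcal C|$.

The mean vectors under $P_Q^*$ and $P_Q^0$ are $O(A)$, and by (19) they have equal moments through order $J$. A Taylor expansion of the Gaussian density in its mean, with remainder measured in $L^1$, gives $\mathrm{TV}(P_Q^*,P_Q^0)\le CA^{J+1}$. The sum over the at most $3^Dn$ occupied blocks tends to zero.

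By convexity of the Kullback–Leibler divergence and (18),

$$\sum_Q\mathrm{KL}(P_Q^1,P_Q^*)\le C\delta^2\,\#\{(i,Q):i\text{ is bad in }Q,\ \theta_i\in I\}.$$

Count the bad points by summing over ordered tuples of observations in a block. By Lemma 3, the expectation of the right side over the retained designs is at most

$$C\delta^2v^{-1}\sum_{N=2}^J(nv)^N|I|(1+q)^J2^{-Dq}\le C(\log n)^J\,n^2v\,\delta^\alpha(n^\tau\delta/A)^D.$$

This tends to zero by (16). Pinsker's and Jensen's inequalities now show that the total variation distance between the two sample laws tends to zero.

Finally, the priors charge only countably many densities. Replace each by a smooth density that is within a factor 2 of the uniform density and within $n^{-2}$ of the original in $L^1$. This changes the sample laws by at most $1/n$, and proves the last assertion of the theorem. ■

### A.4 Lemmas

**LEMMA 1.** *Let Assumption A hold, let $S$ be the statistic (7) with nonrandom arguments, and put $\Delta_j=m-\mu_j$. The following hold with constants that depend on neither those arguments nor $\lambda_0$.*

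*(a) There is a function $\kappa$ with $c\le\kappa\le C$ such that*

$$\Big|ES-\frac1{|I|}\int_I\int_{[0,1]^k}(\psi\kappa)(\theta,\theta')\{\Delta_0(\theta)-\Delta_1(\theta')\}\,d\theta'd\theta\Big|\le C(\beta+\eta+\lambda_0\|\Delta_1\|_1).$$

*(b) For $y\ge1$, $\Pr(|S-ES|>y\eta)\le2\exp(-cN|I|\eta^2y)$.*

**LEMMA 2.** *Let Assumption A hold with $H$ Lipschitz in $u$, and fix $\tau\in(0,1)$. For $\mu\in\mathcal G$, let $\widehat H$ be the cellwise regression of Step 3 on $(T+\mu(\Theta),W)$. Let $\mathcal Z'$ be a union of cells on which this vector has density at least a fixed $c_1>0$. Then there are random functions $\mathcal B,\mathcal N$ such that $\widehat H-H=\mathcal B+\mathcal N$ on $\mathcal Z'$ with probability tending to one. For $z\in\mathcal Z'$ and nonrandom bounded $\varphi$, they satisfy*

$$|\mathcal B(z)|\le C,\qquad E|\mathcal B(z)|\le C(\ell_*^{\bar s}+\|m-\mu\|_1),$$

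$$E\mathcal N(z)^2\le Cn^{-\tau},\qquad E\Big(\int_{\mathcal Z'}\varphi\mathcal N\Big)^2\le C\|\varphi\|_\infty^2/n.$$

*All statements are uniform in $\mu$.*

For a function $\Phi$ of $N$ points, let $\|\Phi\|_\otimes$ be the infimum of $\sum_j|t_j|$ over countable representations

$$\Phi(\mathbf x_1,\dots,\mathbf x_N)=\sum_jt_j\prod_{i=1}^N\phi_{ji}(\mathbf x_i)$$

with measurable $|\phi_{ji}|\le1$. This norm is countably subadditive and submultiplicative, and it dominates the supremum norm. The next two lemmas are versions of devices of Aronow and Lopatto (2026), proved here in the form needed.

**LEMMA 3.** *Let $q\ge0$ be an integer and $1\le N\le J$. For each configuration $\zeta_1,\dots,\zeta_N\in[0,1)^D$, one can label the points good or bad and choose polynomials $\Lambda_i$ of degree at most $J$, equivariantly under permutations, with the following properties.*

*(a) If $i$ is bad, then $\Lambda_i=0$. If $i$ is good, then $\Lambda_i(\zeta_j)=1\{i=j\}$ for all $j$.*

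*(b) Each coefficient of $\Lambda_i$ has $\|\cdot\|_\otimes$ norm at most $C(1+q)^J2^q$.*

*(c) The set of configurations in which point 1 is bad is empty if $N=1$, and otherwise has volume at most $C(1+q)^J2^{-Dq}$.*

**LEMMA 4.** *Let $\mathcal F$ be the measurable functions on a given space with values in $[1-\kappa_0,1+\kappa_0]$, where $0<\kappa_0<1$, and let $\mathcal C$ be finite. For $1\le N\le J$, let $w_{\mathbf c}(\mathbf x_1,\dots,\mathbf x_N)$ be symmetric functions with $\sum_{\mathbf c}w_{\mathbf c}=0$. Suppose that all the norms $\|w_{\mathbf c}\|_\otimes$ are below a sufficiently small constant depending on $J,\kappa_0,|\mathcal C|$. Then there are a countably supported probability $\pi$ on $\mathcal F$ and functions $|\varrho_{\mathbf c}|\le1$ with $\sum_{\mathbf c}\varrho_{\mathbf c}=0$ such that, for $1\le N\le J$,*

$$\int\varrho_{\mathbf c}(F)\prod_{i=1}^NF(\mathbf x_i)\,\pi(dF)=w_{\mathbf c}(\mathbf x_1,\dots,\mathbf x_N)\int\prod_{i=1}^NF(\mathbf x_i)\,\pi(dF).$$

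PROOF OF LEMMA 1. The directions and positions of the anchors form a Poisson process on $I\times\mathcal Z$ with intensity $(n/5)f(u-\mu_0(\theta),\theta,w)$. This is of order $n$, because $|u-\mu_0(\theta)|\le B_1$. The same holds for the references, and each cell has bounded expected count. The expectation of a sum over usable cells is therefore an integral over the allowed configurations $(\theta_j,z_j)_{j=0}^R$, against a density of order $n^{R+1}$.

Divide this measure by $N$ and call the result $\mathbb M$. Given an allowed $z_0\in Q$, the allowed reference positions have volume $|Q|$ if $s\le1$, and volume of order $\lambda^D|Q|^R$ if $s>1$. By the definition of $N$, the density of $(\theta_0,\dots,\theta_R,z_0)$ under $\mathbb M$ is thus at most $C$. It is at least $c$ for $z_0$ in a fixed positive fraction of every cell. The total mass is at most $C|I|$.

Put $d_0=\Delta_0(\theta_0)$, $d_j=\Delta_1(\theta_j)$ for $j\ge1$, and $F(z)=H(z+d_1e)$. Given the configuration, the mean of $Y_Q$ is

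$$\begin{aligned}&\{H(z_0+d_0e)-H(z_0+d_1e)\}+\Big\{F(z_0)-\sum_{j\ge1}\Lambda_j(z_0)F(z_j)\Big\}\\&\qquad-\sum_{j\ge2}\Lambda_j(z_0)\{H(z_j+d_je)-H(z_j+d_1e)\}.\end{aligned}\tag{20}$$

All arguments lie in the domain of $H$.

The first term of (20) has the sign of $d_0-d_1$ and absolute value at least $|d_0-d_1|/L$. Its absolute value has integral at most $2L|d_0-d_1|$ over $z_0\in\mathcal Z$, because

$$\int_{-a}^a\{H(u+d_0,w)-H(u+d_1,w)\}\,du=\int_{d_1}^{d_0}\{H(a+y,w)-H(-a+y,w)\}\,dy.$$

Integrating out everything except $\theta_0,\theta_1$ therefore gives $\kappa(\theta_0,\theta_1)(d_0-d_1)$ with $c\le\kappa\le C$.

Consider the second term when $s\le1$. Let $[u^-,u^+]$ be the $u$-range of $Q$, and let $w_Q$ be the centre of its $w$-range. Monotonicity and the Hölder bound in $w$ give

$$|F(z_0)-F(z_1)|\le F(u^+,w_Q)-F(u^-,w_Q)+C\beta.$$

For fixed $\theta_1$, multiply by $|Q|$ and sum over cells. The increments telescope along each row, so the result is at most $C\beta$.

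When $s>1$, subtract from $F$ its Taylor polynomial at $z_1$, which the interpolation reproduces. The remainder vanishes at $z_1$, is $O((\lambda\ell)^s)$ at $z_0$, and is $O(\ell^s)$ at the other nodes. For $j\ge2$ we have $\Lambda_j(z_1)=0$, and hence $|\Lambda_j(z_0)|\le C\lambda$. The second term is thus at most $C\lambda\ell^s\le C\beta$ in absolute value.

The third term occurs only when $s>1$, in which case $H$ is Lipschitz. It is at most $C\lambda\sum_{j\ge1}|d_j|$ in absolute value, and its integral is at most $C|I|\lambda_0\|\Delta_1\|_1$.

The conditional second moment of $Y_Q$ is bounded, so truncation at $1/\eta$ changes its conditional mean by at most $C\eta$. This proves (a).

The contributions of different cells to the sum in (7) are independent and bounded by $1/\eta$. Their second moments sum to at most $CN|I|$. Bernstein's inequality gives (b). ■

PROOF OF LEMMA 2. Each cell of $\mathcal Z'$ has volume of order $n^{\tau-1}$ and expected count of order $n^\tau$. In the rescaled monomial basis, its expected Gram matrix has eigenvalues of order $n^\tau$. By Bernstein's inequality and a union bound, the actual counts and eigenvalues have these orders in all such cells, on an event of probability $1-o(1)$ determined by the covariates. Set $\mathcal B=\mathcal N=0$ off this event.

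On the event, $\widehat H(z)=\sum_jk_j(z)Y_j$ with weights that reproduce polynomials. The weights vanish unless observation $j$ lies in the cell of $z$, and they satisfy $|k_j(z)|\le Cn^{-\tau}$ and $\sum_j|k_j(z)|\le C$. Put $\mathcal N=\sum_jk_j\varepsilon_j$ and $\mathcal B=\widehat H-H-\mathcal N$.

In each cell, $H$ is within $C\ell_*^{\bar s}$ of a polynomial of the fitted degree. Since $H$ is Lipschitz in $u$,

$$|\mathcal B(z)|\le C\ell_*^{\bar s}+Cn^{-\tau}\sum_{j\text{ in the cell of }z}|(m-\mu)(\Theta_j)|.$$

The bounds on the counts and on $f$ give both claims about $\mathcal B$. The errors are conditionally independent and centred, with bounded variances. The claims about $\mathcal N$ then follow from $\sum_jk_j(z)^2\le Cn^{-\tau}$ and $|\int_{\mathcal Z'}\varphi k_j|\le C\|\varphi\|_\infty/n$. ■

PROOF OF LEMMA 3. For $\zeta\ne\zeta'$, let $r(\zeta,\zeta')$ be the least integer $r\geq0$ for which the offset $o=\lfloor2^r\zeta\rfloor-\lfloor2^r\zeta'\rfloor$ has a coordinate of absolute value at least 2. Let $l=l(\zeta,\zeta')$ be the first such coordinate. Put $r(\zeta,\zeta)=\infty$. Minimality gives $\|o\|_\infty\le3$, and so $\|\zeta-\zeta'\|_\infty\le4\cdot2^{-r}$.

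Fix $r$ and $o$. The indicator that a pair has these values is a function of $\lfloor2^r\zeta\rfloor$, with values in $\{0,1\}$, times $1\{\lfloor2^r\zeta\rfloor=\lfloor2^r\zeta'\rfloor+o\}$. With independent random signs $\epsilon_{\mathbf j}$, the latter factor equals $E[\epsilon_{\lfloor2^r\zeta\rfloor}\epsilon_{\lfloor2^r\zeta'\rfloor+o}]$. The indicator therefore has norm at most one.

On this event, $\zeta_l-\zeta_l'=2^{-r}(o_l+y-y')$, where $y$ and $y'$ are the fractional parts of $2^r\zeta_l$ and $2^r\zeta'_l$, each minus $1/2$. Since $\|y'-y\|_\otimes\le1$ and $|o_l|\ge2$, the expansion

$$\frac1{o_l+y-y'}=\sum_{j\ge0}\frac{(y'-y)^j}{o_l^{\,j+1}}$$

has norm at most one. Hence the indicator divided by $\zeta_l-\zeta'_l$ has norm at most $2^r$.

Call $i$ good if $\sum_{j\ne i}r(\zeta_i,\zeta_j)\le q$. For good $i$, write $l_j=l(\zeta_i,\zeta_j)$ and put

$$\Lambda_i(\zeta)=\prod_{j\ne i}\frac{\zeta_{l_j}-\zeta_{j,l_j}}{\zeta_{i,l_j}-\zeta_{j,l_j}}.$$

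Setting $\Lambda_i=0$ for bad $i$ gives (a). At most $C(1+q)^J$ choices of levels and offsets make $i$ good. Each contributes at most $C2^q$ to the norm of a coefficient, which gives (b).

Prescribed levels $r_2,\dots,r_N$ relative to point 1 confine the configuration to a set of volume at most $C2^{-D\sum_jr_j}$. Summing over $\sum_jr_j>q$ gives (c). ■

PROOF OF LEMMA 4. Take functions $\phi_1,\dots,\phi_N$ bounded by one, and put $F_y=y_0+\sum_jy_j\phi_j$. For $N'\le J$, the product $\prod_{i\le N'}F_y(\mathbf x_i)$ is a homogeneous polynomial of degree $N'$ in $y$. Its coefficient of $y_1\cdots y_N$ is $N!$ times the symmetrization of $\prod_i\phi_i(\mathbf x_i)$ if $N'=N$, and is zero otherwise. This coefficient is a fixed linear combination of the values of the polynomial on a finite product grid near $(1,0,\dots,0)$. Choose the grid so that $F_y\in\mathcal F$ at all its points.

Summing over product representations and over $N$ gives the following. For symmetric functions $\Phi_N$, $1\le N\le J$, there is a countably supported signed measure on $\mathcal F$ that integrates $\prod_{i\le N}F(\mathbf x_i)$ to $\Phi_N$ for each $N$. Its total variation is at most $C\max_N\|\Phi_N\|_\otimes$.

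For each $F\in\mathcal F$, apply this to $\Phi_N=w_{\mathbf c}\prod_{i\le N}F(\mathbf x_i)$, and call the resulting measure $R_{\mathbf c}(F,\cdot)$. Subtract the average of these measures over $\mathbf c$, so that $\sum_{\mathbf c}R_{\mathbf c}=0$. The identities are unchanged, because $\sum_{\mathbf c}w_{\mathbf c}=0$.

If the norms of the $w_{\mathbf c}$ are small enough, the positive kernel $\bar R=\sum_{\mathbf c}|R_{\mathbf c}|$ has mass at most $1/2$ at every $F$. Let $\pi_0$ be the point mass at $F\equiv1$, and let $\pi$ be the probability proportional to $\sum_{j\ge0}\pi_0\bar R^j$. It is countably supported, and $|\pi R_{\mathbf c}|\le\pi\bar R\le\pi$.

The densities $\varrho_{\mathbf c}=d(\pi R_{\mathbf c})/d\pi$ therefore lie in $[-1,1]$ and sum to zero. Integrating the defining identity of $R_{\mathbf c}(F,\cdot)$ against $\pi(dF)$ gives the result. ■

## References

[1] Aronow, P. M. and P. Lopatto (2026), "Nearly-Minimax Variance Estimation under Rough Random Design," arXiv:2607.13170.

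[2] Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

[3] Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026), "Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach," arXiv:2609.08783.

[4] Horowitz, J. L. and E. Mammen (2007), "Rate-Optimal Estimation for a General Class of Nonparametric Regression Models with Unknown Link Functions," *Annals of Statistics*, 35, 2589–2619.

[5] Hou, Y. and Z. Li (2026), "Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness," arXiv:2610.18623.

[6] Jacho-Chávez, D., A. Lewbel and O. Linton (2010), "Identification and Nonparametric Estimation of a Transformed Additively Separable Model," *Journal of Econometrics*, 156, 392–407.

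[7] Juditsky, A. B., O. V. Lepski and A. B. Tsybakov (2009), "Nonparametric Estimation of Composite Functions," *Annals of Statistics*, 37, 1360–1404.

[8] Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024), "Minimax Rates for Heterogeneous Causal Effect Estimation," *Annals of Statistics*, 52, 793–816.

[9] Lewbel, A. and O. Linton (2003), "Nonparametric Estimation of Homothetic and Homothetically Separable Functions," cemmap working paper CWP14/03.

[10] Lewbel, A. and O. Linton (2007), "Nonparametric Matching and Efficient Estimators of Homothetically Separable Functions," *Econometrica*, 75, 1209–1227.

[11] Newey, W. K. and J. M. Robins (2018), "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

[12] Robins, J. M., L. Li, E. Tchetgen Tchetgen and A. W. van der Vaart (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

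[13] Schmidt-Hieber, J. (2020), "Nonparametric Regression Using Deep Neural Networks with ReLU Activation Function," *Annals of Statistics*, 48, 1875–1897.

[14] Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

[15] van der Vaart, A. W. and J. A. Wellner (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
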